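\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}

\title{Pivots, Public Noise, and the Dominance of Truth-telling in Gradual Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Wang and Zheng characterized the finite deterministic gradual mechanisms in which truth-telling is dominant. We extend and sharpen their characterization. Suppose that lotteries are compared by stochastic dominance and that every random signal is public, although its law may depend on hidden reports. Then truth-telling is dominant exactly when it is dominant in every \emph{draw}, the deterministic mechanism obtained by fixing the randomness and announcing each law along with its signal. For a strategy-proof rule, a draw need only be checked for a certain kind of double pivot. On rich domains with common indifference classes, preferences drop out: truth-telling is dominant exactly when, in every draw, each strategy profile of an agent's opponents gives her the same assignments as some fixed profile of reports. On every domain that is not rich, this fails for some rule. With private random signals, deciding dominance is coNP-complete for a fixed two-agent rule. We also find the most informative disclosure policies for fixed questionnaires on the above domains and, under expected payoffs, for ascending-price auctions.

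\medskip
\noindent\textbf{Keywords:} strategy-proofness, gradual mechanism, chance moves, reaction-proofness, rich domain, transparency
\end{abstract}

\section{Introduction}

A designer who runs a strategy-proof rule as a conversation, instead of collecting sealed reports, can make it easier to play and easier to monitor. She also lets agents react to one another, and this can destroy the dominance of truth-telling. Wang and Zheng (2025), henceforth WZ, determine when it does so in \emph{gradual mechanisms}, where each agent narrows down her type step by step. Their condition, reaction-proofness, considers each occasion on which an agent $i$ can react to an agent $j$. Whatever $i$ can bring about after $j$ tells the truth must be at least as good for $j$ as whatever $i$ can bring about after $j$ lies.

Two questions remain. WZ exclude chance moves, so their theorems do not say whether noise can make a dangerous disclosure safe. And reaction-proofness is itself a family of incentive constraints, so it says little about the form of the mechanisms that satisfy it. Consider a majority vote between two candidates in which voter 1 moves before voters 2 and 3. Showing her vote to one of them is harmless. Showing it to both is not, because both might vote against whomever she supports. A public signal that matches her vote with probability $q>1/2$ is no safer, however close $q$ is to $1/2$. Yet two independent private signals are harmless for $1/2\le q\le 1/\sqrt2$. Our results explain these differences.

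Section 2 sets up the model, Section 3 gives the characterizations, Section 4 treats two disclosure problems, and Section 5 concludes. Proofs are in the appendix.

\medskip
\noindent\textit{Outline of characterizations.}
We keep the ordinal environment and the deterministic private messages of WZ. We add public random signals whose laws may depend on anything reported so far, and we compare lotteries by stochastic dominance. Theorem \ref{thm:noise} shows that publishing a signal is exactly as dangerous as publishing it together with its law. A mechanism is incentive compatible if and only if each of its deterministic \emph{draws} is. In particular, a temptation under one realization of the noise can never be offset by a loss under another.

Theorem \ref{thm:pivot} characterizes the incentive compatible draws of a strategy-proof rule by \emph{pivot-proofness}. When $i$ can react to $j$, she must not be pivotal on both sides for the same upper contour set of $j$. One need not check which side $j$ prefers.

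Theorem \ref{thm:rich} removes preferences from the condition when domains are rich and an agent's types share their indifference classes. This covers object allocation with strict preferences and, apart from ties, standard auction domains. There, $i$ may affect the assignment of $j$ on at most one side of a reaction. Equivalently, from the viewpoint of each agent, every strategy profile of her opponents duplicates a profile of fixed reports. Richness is exactly the domain condition that this conclusion needs.

Theorem \ref{thm:hard} marks the limit of the extension. With public noise, incentive compatibility can be tested in polynomial time. With private noise the problem is coNP-complete, even for two agents with four types each.

\medskip
\noindent\textit{Comparison with Wang and Zheng (2025).}
For a deterministic mechanism implementing a strategy-proof rule, WZ prove that reaction-proofness is necessary and sufficient for incentive compatibility (their Theorem 2) and that strong reaction-proofness is sufficient (their Theorem 3). At each reaction, either condition implies ours. Our Theorem \ref{thm:pivot} therefore contains both results, with a weaker local test and a larger class of mechanisms. Our Theorem \ref{thm:rich} identifies a weakening of their strong condition that is also necessary on rich domains. The deterministic model and the idea of examining two information sets that follow the same experience are theirs. Our proofs do not use their theorems.

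\medskip
\noindent\textit{Sketch of applications.}
We first fix the questions put to each agent and ask what may be published between rounds. For every strategy-proof rule on the domains of Theorem \ref{thm:rich}, one explicit deterministic policy is incentive compatible, and every incentive compatible public policy is a garbling of it.

We then revisit the open-by-two auction of WZ, in which no further deterministic disclosure is safe. If bidders maximize expected payoffs, random disclosure can go further. With $k$ bidders left, the first decision to stay can be announced with probability $1-1/k$. No incentive compatible policy, public or private, tells any bidder more.

\medskip
\noindent\textit{Other related literature.}
Mackenzie and Zhou (2022) introduced reaction-proofness for menu mechanisms, as part of a sufficient condition phrased in terms of assignments that are already determined. The closest precedents for the necessity part of Theorem \ref{thm:rich} are the millipede games of Pycia and Troyan (2023) and the semi-simultaneous mechanisms of Dobzinski, Ron and Vondr\'ak (2022). In both, roughly, richness leaves an agent only one action that postpones her outcome. The former concern obvious dominance (Li, 2017), and the latter concern combinatorial auctions in which all messages are public. We treat ordinary dominance with private messages and determine the exact domain condition.

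For obvious dominance, it is known that chance can be resolved at the outset (Ashlagi and Gonczarowski, 2018; Mackenzie, 2020). That criterion takes worst cases over chance. Ours, which goes back to Gibbard (1977), averages over chance, so Theorem \ref{thm:noise} needs a different argument. Nagel and Saitto (2025) show that dominance often limits transparency severely, and respond by weakening the solution concept. Miyashita, Nakamura and Okamoto (2026) measure the contingent reasoning required in gradual mechanisms without chance moves.

\section{Framework}

\subsection{Environments}

The set $N$ of agents and the set $X$ of outcomes are finite. Each type $\theta_i\in\Theta_i$ of agent $i$ has a complete and transitive preference $R(\theta_i)$ on $X$, with strict part $P(\theta_i)$ and indifference $I(\theta_i)$. An \emph{upper set} of $\theta_i$ is a set $\{x: x\,R(\theta_i)\,y\}$ with $y\in X$. A rule $f:\Theta=\prod_i\Theta_i\to X$ is \emph{strategy-proof} if $f(\theta)\,R(\theta_i)\,f(\theta_i',\theta_{-i})$ for all $i$, $\theta$ and $\theta_i'$.

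\subsection{Gradual Mechanisms with Chance Moves}

All game forms are finite and have perfect recall. At a \emph{decision history}, one or more agents move simultaneously. At a \emph{chance history} $c$, a signal is drawn from a finite alphabet according to a law $\pi_c$, and only signals of positive probability appear in the tree.

\begin{definition}
A gradual mechanism for $f$ is such a game form with the following properties.
\begin{enumerate}
\item When $i$ moves at $h$, her actions are the cells of a partition of $\Theta_i(h)$. Here $\Theta_i(h)$ is her latest action before $h$, or $\Theta_i$ if she has not moved.
\item The outcome $\X(z)$ of a terminal history $z$ equals $f(\theta)$ for all $\theta\in\Theta(z)=\prod_i\Theta_i(z)$.
\end{enumerate}
It has \emph{public noise} if any two histories in one information set carry the same sequence of signals. It is \emph{deterministic} if it has no chance histories.
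\end{definition}

The mechanisms of WZ are deterministic. Under public noise, agents see the signals but need not know their laws. What they are told privately about others' actions is unrestricted.

A strategy of $i$ is \emph{unconditional} for $\theta_i$ if it selects the cell containing $\theta_i$ whenever there is one. All such strategies generate the same plays, and we denote any of them by $\theta_i$.

\begin{definition}\label{def:ic}
A gradual mechanism is \emph{incentive compatible} if
\[
\Pr[\X\in U\mid \theta_j,s_{-j}]\ \ge\ \Pr[\X\in U\mid s_j,s_{-j}]
\]
for every agent $j$, type $\theta_j$, upper set $U$ of $\theta_j$, and pure strategy profile $(s_j,s_{-j})$.
\end{definition}

Equivalently, truth-telling is dominant for every expected-utility representation of $R(\theta_j)$. In a deterministic mechanism we write $\X(s)$ for the outcome of a profile $s$. The definition then reduces to that of WZ: $\X(\theta_j,s_{-j})\,R(\theta_j)\,\X(s_j,s_{-j})$.

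\subsection{Preliminary Results}

A history is \emph{consistent} with the strategies of some agents if their actions along it are the prescribed ones. Since reports are nested, $h$ is consistent with the strategy $\theta_i$ exactly when $\theta_i\in\Theta_i(h)$. By perfect recall, the information sets of $i$ along a path form a chain under precedence, and this chain contains all predecessors of its members.

Let the mechanism be deterministic and let $i\ne j$. For a decision history $h$ of $i$ consistent with $s_{-i,j}$, and a type $\theta_j\in\Theta_j(h)$, define the \emph{span}
\[
O(h,\theta_j,s_{-i,j})=\{\X(\theta_i,\theta_j,s_{-i,j}):\theta_i\in\Theta_i(h)\}.
\]
The next lemma says that $i$ controls this set, and that she controls spans at unordered information sets independently. The second part is the strategic independence of Mailath, Samuelson and Swinkels (1993), which WZ also use.

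\begin{lemma}\label{lem:span}
The following hold in a deterministic gradual mechanism.
\begin{enumerate}
\item[(i)] The span $O(h,\theta_j,s_{-i,j})$ is the set of outcomes of the plays through $h$ that are consistent with $(\theta_j,s_{-i,j})$.
\item[(ii)] Let $h^1,\dots,h^r$ be consistent with $s_{-j}$ and lie in distinct information sets of $i$, none preceding another. Let $\theta_i^l\in\Theta_i(h^l)$. Let $s_i'$ follow $\theta_i^l$ at the information set of $h^l$ and its successors, and follow $s_i$ elsewhere. Then $\X(s_i',\theta_j,s_{-i,j})=\X(\theta_i^l,\theta_j,s_{-i,j})$ for all $l$ and all $\theta_j\in\Theta_j(h^l)$.
\end{enumerate}
\end{lemma}

\section{Characterizations}

Our running example is the majority vote of the introduction. The candidates are $a$ and $b$, and preferences are strict. Voter 1 moves first, and voters 2 and 3 then move simultaneously.

\subsection{A Characterization Based on Draws}

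Let $G$ have public noise. The \emph{record} $\rho(h)$ of a history lists the pairs (law, realized signal) at the chance moves along it. A \emph{seed} $\omega$ selects a signal in the support of $\pi_c$ for each pair $(\rho(c),\pi_c)$ that occurs in $G$. Thus a seed treats two chance histories alike whenever they have the same record and the same law.

\begin{definition}
The \emph{draw} $G^\omega$ is obtained from $G$ by resolving every chance move according to $\omega$ and splitting every information set according to the record.
\end{definition}

A draw is a deterministic gradual mechanism for the same rule. To see that perfect recall survives, take two histories in one of its information sets. The agent's corresponding earlier decision histories share information sets of $G$. They therefore carry equally many signals, and so have equal records. A deterministic mechanism is its own only draw.

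Call terminal histories $z^1$ and $z^2$ of $G$ \emph{$j$-compatible} if the following hold for any two histories, one on each path, that have the same record.
\begin{enumerate}
\item[(C1)] If they lie in one information set of an agent $k\neq j$, then $k$ takes the same action at both.
\item[(C2)] If they are chance histories with the same law, then the same signal is drawn at both.
\end{enumerate}

\begin{theorem}\label{thm:noise}
For a gradual mechanism $G$ with public noise, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is incentive compatible.
\item[(b)] Every draw of $G$ is incentive compatible.
\item[(c)] $\X(z^1)\,R(\theta_j)\,\X(z^2)$ for every $j$, every $j$-compatible pair $(z^1,z^2)$, and every $\theta_j\in\Theta_j(z^1)$.
\end{enumerate}
\end{theorem}

The substance is that (a) implies the others. Suppose that a lie by $j$ pays in some draw, and consider the first chance move whose law the lie changes. Some signal is then more likely after the lie. The opponents can coordinate on rewarding $j$ after that signal. In every other event they can hold a truthful $j$ to the bad outcome, because a gradual mechanism always lets them keep reporting a fixed type. No other event can then compensate her. In the running example, a public signal with $q>1/2$ has a different law after each vote, so every draw shows the vote to both remaining voters.

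Condition (c) uses the probabilities only through equalities between laws. It can be checked in polynomial time when the tree, finite type spaces and rational probabilities are listed explicitly.

\subsection{Pivot-Proofness}

Consider a deterministic mechanism. Two distinct information sets of $i$ are \emph{siblings} if they follow the same sequence of her own information sets and actions. A \emph{reaction} of $i$ to $j$ consists of a profile $s_{-i,j}$, two histories $h^1,h^2$ consistent with it that lie in sibling information sets of $i$, and types $\theta_j^l\in\Theta_j(h^l)$ for $l=1,2$. Its spans are $O^l=O(h^l,\theta_j^l,s_{-i,j})$.

In these terms, a mechanism is \emph{reaction-proof} in the sense of WZ if, at each reaction, $x\,R(\theta_j^1)\,y$ for all $x\in O^1$ and $y\in O^2$. Their strong reaction-proofness asks that all types of $j$ be indifferent among all outcomes following one of $h^1,h^2$. Say that $U$ \emph{splits} a set if it contains some but not all of its elements.

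\begin{definition}
A deterministic gradual mechanism is \emph{pivot-proof} if there is no reaction at which an upper set of $\theta_j^1$ splits both $O^1$ and $O^2$.
\end{definition}

Reaction-proofness places $O^1$ above $O^2$. Pivot-proofness also accepts $O^2$ above $O^1$, and it accepts any reaction at which $\theta_j^1$ is indifferent within one span. It is unchanged if all preferences are reversed. Strategy-proofness turns out to supply the missing direction.

\begin{theorem}\label{thm:pivot}
For a gradual mechanism $G$ with public noise that implements a strategy-proof rule, the following are equivalent: $G$ is incentive compatible; every draw is reaction-proof; every draw is pivot-proof.
\end{theorem}

In the running example, suppose that only voter 2 sees the first vote, and fix the vote of voter 3. Voter 2 is pivotal only when the other two disagree, which happens at just one of her information sets. The mechanism is therefore pivot-proof.

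\subsection{Rich Domains}

Pivot-proofness still lets $i$ affect $j$ on both sides of a reaction, provided that different upper sets are at stake. How far this can go is determined by the preference domain of $j$. For $x\in X$ and nonempty $M\subseteq X$, let
\[
W_j(x,M)=\{\theta_j\in\Theta_j: x\,P(\theta_j)\,y\text{ for all }y\in M\}.
\]

\begin{definition}
The \emph{width} $w_j$ is the largest $r\ge0$ for which there are $M$ and $x_1,\dots,x_r$ such that the sets $W_j(x_l,M)$ are nonempty and pairwise disjoint. The domain of $j$ is \emph{rich} if $w_j\le1$.
\end{definition}

Richness says that if each of two outcomes tempts some type away from a menu, then some type is tempted by both. The domain has \emph{common indifference} if $I(\theta_j)$ does not depend on $\theta_j$. We then call the indifference classes the \emph{assignments} of $j$. Here are three examples.

\begin{enumerate}
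\item The domain of all strict rankings of assignments that extend a fixed partial order is rich. If $W_j(x,M)$ and $W_j(y,M)$ are nonempty, no element of $M$ lies weakly above $x$ or $y$ in the partial order, and some extension ranks everything weakly above $x$ or $y$ first. This includes unrestricted strict preferences and the object allocation domain of WZ.

\item Let $j$ have quasi-linear preferences over bundles and payments. Take valuations $v\in W_j(x,M)$ and $v'\in W_j(y,M)$, with maximal utilities $u$ and $u'$ on $M$. The valuation $\max\{v-u,v'-u'\}$, normalized by a constant, prefers both $x$ and $y$ to all of $M$. Hence the domain of all monotone valuations is rich, and so is a nondegenerate interval of values for one item. Deleting the valuations that tie two of the finitely many bundle-payment pairs gives common indifference. Richness survives because the remaining valuations are dense.

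\item The domain of all single-peaked preferences on three or more alternatives is not rich. Let $M$ consist of one interior alternative, and let $x$ and $y$ lie on opposite sides of it.
\end{enumerate}

Fix $s_{-j}$ in a deterministic mechanism. An information set of $i\neq j$ is \emph{live} if it contains a history $h$ consistent with $s_{-j}$ such that some $\theta_j\in\Theta_j(h)$ is not indifferent among the outcomes in $O(h,\theta_j,s_{-i,j})$.

\begin{proposition}\label{prop:width}
In an incentive compatible deterministic gradual mechanism, fix $i\neq j$ and $s_{-j}$. Any family of live information sets of $i$, none preceding another, has at most $w_j$ members. For every domain of $j$, the bound is attained by some mechanism with one other agent, who is indifferent among all outcomes.
\end{proposition}

On a rich domain, the live information sets of each opponent thus form a single chain. This suggests two conditions.

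\begin{definition}
A deterministic gradual mechanism for $f$ is \emph{one-sided} if at every reaction there is an $l\in\{1,2\}$ such that $\theta_j^l$ is indifferent among the outcomes in $O^l$. It is \emph{replicable} if for every $j$ and $s_{-j}$ there is a profile $\theta_{-j}$ such that
\[
\X(\theta_j,s_{-j})\ I(\theta_j)\ f(\theta_j,\theta_{-j})\qquad\text{for all }\theta_j\in\Theta_j.
\]
\end{definition}

Under common indifference, both conditions refer only to equality of assignments. Replicability says that the table of the assignments of $j$, with her reports as rows and her opponents' strategies as columns, has no column beyond those of the direct mechanism.

\begin{theorem}\label{thm:rich}
Suppose that every agent's domain is rich and has common indifference. For a gradual mechanism $G$ with public noise that implements a strategy-proof rule, the following are equivalent.
\begin{enumerate}
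\item[(a)] $G$ is incentive compatible.
\item[(b)] Every draw of $G$ is one-sided.
\item[(c)] Every draw of $G$ is replicable.
\end{enumerate}
Conversely, for every domain that is not rich, there is an incentive compatible deterministic mechanism that is neither one-sided nor replicable. It has one agent with that domain and one agent who is indifferent among all outcomes.
\end{theorem}

Common indifference is used only to pass from (c) to (a), and it cannot simply be dropped. Let $j$ prefer $x$, prefer $y$, or be indifferent between these two outcomes. An indifferent agent $i$ sees her report and decides whether $x$ is available. The outcome is $x$ exactly when it is available and $j$ has not reported a preference for $y$. The domain is rich and the mechanism is replicable. It is not incentive compatible, since $i$ may offer $x$ only to the indifferent type.

\subsection{Private Noise}

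In the running example, give voters 2 and 3 independent private signals that match the first vote with probability $q\in(1/2,1/\sqrt2\,]$. Let voter 1 prefer $a$. If another voter ignores her signal, then either the truth elects $a$ for sure or the lie elects $b$ for sure. Otherwise the truth elects $a$ with probability at least $1-q^2$, and the lie does so with probability at most $q^2$. The mechanism is incentive compatible, although telling each voter the law of her signal would make it fail. Voter 1 is protected by her opponents' inability to coordinate. In general, such protection is hard to recognize.

\begin{theorem}\label{thm:hard}
There is a strategy-proof rule with two agents, four types each, and five outcomes for which the following problem is coNP-complete: given an explicitly listed gradual mechanism for the rule, with rational probabilities and noise that need not be public, decide whether it is incentive compatible.
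\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, no condition that can be checked in polynomial time extends Theorem \ref{thm:noise}(c) to all chance moves. The difficulty is of the kind familiar from team decision problems (Tsitsiklis and Athans, 1985).

\section{Applications}

\subsection{An Application to Public Bulletins}

A \emph{questionnaire} gives each agent $j$ a finite partition of $\Theta_j$ for each date $t=1,\dots,T$, each refining the one before. A \emph{box} of date $t$ is a product $Q=\prod_jQ_j$ of cells of that date. We require $f$ to be constant on the boxes of date $T$. At each date, the agents simultaneously refine their reports. A \emph{bulletin policy} then publishes a signal whose law may depend on the reported box and on earlier signals. Agents observe only their own reports and the signals. Let $\lambda(Q)$ be the distribution of the first $t$ signals when the reports lead to the date-$t$ box $Q$.

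Agent $j$ is \emph{unsettled} in $Q$ if, for some $\theta_j\in Q_j$, her assignment under $f(\theta_j,\theta_{-j})$ varies with $\theta_{-j}\in Q_{-j}$. Two boxes of one date are \emph{linked} if they differ only in the cell of one agent and she is unsettled in both. The \emph{component policy} publishes the connected component of the reported box in the graph of links.

\begin{proposition}\label{prop:bulletin}
Let $f$ be strategy-proof on rich domains with common indifference, and fix a questionnaire. A bulletin policy is incentive compatible if and only if $\lambda(Q)=\lambda(Q')$ for all linked boxes $Q,Q'$. In particular, the component policy is incentive compatible. At each date, the signals sent so far by any incentive compatible policy are a garbling of the current component.
\end{proposition}

The component policy is therefore most informative in the sense of Blackwell (1953). The result applies to every strategy-proof rule for allocating objects under unrestricted strict preferences, including hierarchical exchange. For instance, let there be two agents, and let $j$ report her whole ranking before $i$ reports anything. The policy publishes the ranking if $i$ can no longer affect the assignment of $j$. Otherwise it announces only that $i$ still can.

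\subsection{An Application to Ascending-Price Auctions}

We use the auction of WZ. Values lie in $\{1,\dots,\bar v\}$ and the price starts at 1. At each price $p<\bar v$, the remaining bidders choose in index order to stay or leave. If at least two stay, the price rises by one. If one stays, she buys at $p$. If none stays, one of those who just left is chosen uniformly and buys at $p$. At price $\bar v$, a uniformly chosen remaining bidder buys. A truthful bidder stays exactly when her value exceeds the price.

In the open-by-two auction, actions at past prices are public, and actions at the current price become public once two bidders have stayed. WZ show that any further deterministic disclosure destroys incentive compatibility. We allow a \emph{disclosure policy} to send each bidder private random messages, from a finite set, that depend on the whole history. In this subsection only, dominance refers to expected payoffs, with the expectation taken over both messages and tie-breaking.

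\begin{definition}
In the \emph{veiled auction}, actions at past prices are public. At a price that starts with $k$ bidders, the auctioneer is silent until someone stays. With probability $1-1/k$, she then makes all past and future actions at this price public. Otherwise she remains silent until a second bidder stays, and makes them public at that point.
\end{definition}

\begin{proposition}\label{prop:auction}
Under expected payoffs, truthful bidding is dominant in the veiled auction. Take any disclosure policy under which truthful bidding is dominant, any bidder, and any price. Her messages up to her decision at that price, viewed as an experiment about the preceding actions, are a garbling of her information in the veiled auction.
\end{proposition}

The veiled auction has public noise, and its laws reveal the first decision to stay. Its draws are thus fully open auctions, which are not incentive compatible in general (WZ, Example 1). Hence Theorem \ref{thm:noise} does not extend to a fixed cardinal utility.

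\section{Conclusion}

Under ordinal incentives, public noise gives no protection beyond what its draws provide. For a strategy-proof rule, the draws need only be checked for double pivots. On rich domains with common indifference, a draw is safe exactly when its opponents' strategies offer each agent nothing that fixed reports do not. Each restriction matters: we have given counterexamples for private noise, for fixed cardinal utilities, for type-dependent indifference, and for every domain that is not rich. We do not characterize dominance for fixed cardinal utilities in general.

\appendix
\section{Proofs}

\subsection{Proofs for Section 2}

\begin{proof}[Proof of Lemma \ref{lem:span}]
(i) For $\theta_i\in\Theta_i(h)$, the play of $(\theta_i,\theta_j,s_{-i,j})$ passes through $h$. Conversely, a play $z$ through $h$ that is consistent with $(\theta_j,s_{-i,j})$ is reproduced by any $\theta_i\in\Theta_i(z)\subseteq\Theta_i(h)$.

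(ii) By perfect recall, no path meets two of the given information sets, so $s_i'$ is well defined. Before $h^l$ it agrees with $s_i$, so the play of $(s_i',\theta_j,s_{-i,j})$ reaches $h^l$. So does the play of $(\theta_i^l,\theta_j,s_{-i,j})$. From $h^l$ on, the two profiles agree.
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
\textit{(c) implies (b).} In a draw, the plays of $(\theta_j,s_{-j})$ and $(s_j,s_{-j})$ are $j$-compatible, and the first is consistent with $\theta_j$.

\textit{(b) implies (a).} Choose the coordinates of the seed independently, each according to its law. A path never consults a coordinate twice, since its records grow in length. A strategy profile of $G$ is also one of every draw, and its play in the random draw has the same distribution as in $G$. Averaging the inequalities for the draws gives Definition \ref{def:ic}.

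\textit{(a) implies (c).} Suppose that (c) fails. Then there are $j$-compatible $z^1,z^2$ and profiles $\theta^l\in\Theta(z^l)$ with $f(\theta^2)\,P(\theta_j^1)\,f(\theta^1)$. Put $U=\{x:x\,R(\theta_j^1)\,f(\theta^2)\}$, so that $f(\theta^2)\in U$ and $f(\theta^1)\notin U$.

Let the longest common initial segment of $\rho(z^1)$ and $\rho(z^2)$ have length $t$. Let $\sigma$ be its sequence of signals and $\alpha>0$ the product of their probabilities. Let $e^l$ be the $(t+1)$-th chance history on the path to $z^l$ if there is one, and let $e^l=z^l$ otherwise. If both $e^1$ and $e^2$ are chance histories, their laws differ, by (C2) and the maximality of $t$. Set $\pi_{e^1}\equiv0$ if $e^1$ is terminal. Whenever $e^2$ is a chance history, we can then choose a signal $m$ with
\[
\pi_{e^2}(m)>\pi_{e^1}(m).
\]
Call a history \emph{triggered} if its signals begin with $(\sigma,m)$. If $e^2$ is terminal, no history is triggered. Since noise is public, either all histories in an information set are triggered or none is.

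Let each $k\neq j$ follow $\theta_k^2$ at triggered information sets and at those containing a history strictly before $e^2$. Let her follow $\theta_k^1$ elsewhere. Call this profile $s_{-j}$.

Suppose that $j$ follows $\theta_j^2$. The play reaches $e^2$ with probability $\alpha$. If $e^2$ is terminal, or if $m$ is drawn there, everyone follows $\theta^2$ throughout. So the outcome lies in $U$ with probability at least $\alpha$ if $e^2$ is terminal, and at least $\alpha\pi_{e^2}(m)$ otherwise.

Now suppose that $j$ follows $\theta_j^1$. We claim that $\theta^1\in\Theta(h)$ at every untriggered history $h$ that is reached. Argue by induction along the play. Let $h$ be an untriggered decision history with $\theta^1\in\Theta(h)$, and let $k\ne j$ move at $h$. She follows $\theta_k^1$ unless her information set contains some $h'$ strictly before $e^2$. In that case the signals of $h$, being those of $h'$, form an initial segment of $\sigma$. Two histories that share a type profile can branch apart only at a chance move, so $h$ and $e^1$ lie on one path. Since $h$ is a decision history with at most $t$ signals, it precedes $e^1$. Hence $h$ and $h'$ have the same record. By (C1), the action of $k$ at $h'$ on the path to $z^2$ equals her action at $h$ on the path to $z^1$. This is the action that $s_k$ prescribes, and it contains $\theta_k^1$. The claim follows.

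Every untriggered play therefore ends in $f(\theta^1)\notin U$. On a triggered play, the $(t+1)$-th chance history has signals $\sigma$ and contains $\theta^1$, so it is $e^1$. Thus the outcome lies in $U$ with probability zero if $e^2$ is terminal, and at most $\alpha\pi_{e^1}(m)$ otherwise. In both cases type $\theta_j^1$ strictly raises the probability of $U$ by following $\theta_j^2$, so (a) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pivot}]
By Theorem \ref{thm:noise}, we may assume that $G$ is deterministic.

Let $G$ be incentive compatible, and take a reaction with $x\in O^1$ and $y\in O^2$. Siblings are unordered, and their histories are consistent with a common strategy of $i$. Lemma \ref{lem:span}(ii) gives an $s_i'$ with $\X(s_i',\theta_j^1,s_{-i,j})=x$ and $\X(s_i',\theta_j^2,s_{-i,j})=y$. Hence $x\,R(\theta_j^1)\,y$, and $G$ is reaction-proof.

If an upper set $U$ of $\theta_j^1$ splits both spans, then $\theta_j^1$ strictly prefers any $y\in O^2\cap U$ to any $x\in O^1\setminus U$. So reaction-proofness implies pivot-proofness.

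Finally, suppose that $G$ is pivot-proof but not incentive compatible. Against a fixed $s_{-j}$, any deviation is reproduced by an unconditional strategy. So there are $\theta_j^1$, $\theta_j^2$, an upper set $U$ of $\theta_j^1$, and $s_{-j}$ with
\begin{equation}\label{eq:violation}
\X(\theta_j^1,s_{-j})\notin U,\qquad \X(\theta_j^2,s_{-j})\in U.
\end{equation}
Choose such an $s_{-j}$ with as many unconditional components as possible. By strategy-proofness, some $s_i$ is not unconditional. Let $z^1,z^2$ be the two plays in \eqref{eq:violation}, and compare the sequences of information sets of $i$ along them.

If one sequence is an initial segment of the other, then $\Theta_i(z^1)$ and $\Theta_i(z^2)$ are nested. Replacing $s_i$ by a type in both leaves the two plays unchanged.

Otherwise the sequences first differ at two siblings, met at histories $h^1$ and $h^2$. These form a reaction with $s_{-i,j}$, $\theta_j^1$ and $\theta_j^2$. For some $l$, the set $U$ does not split $O^l$. Replace $s_i$ by a type
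\[
\theta_i\in\Theta_i(z^{3-l})\subseteq\Theta_i(h^{3-l})=\Theta_i(h^l).
\]
The play $z^{3-l}$ is unchanged. The old and new outcomes for the report $\theta_j^l$ both lie in $O^l$, by Lemma \ref{lem:span}(i), so they lie on the same side of $U$.

In either case \eqref{eq:violation} holds with one more unconditional component, a contradiction.
\end{proof}

The next lemma is used for Propositions \ref{prop:width} and \ref{prop:bulletin}.

\begin{lemma}\label{lem:regions}
Consider an incentive compatible deterministic gradual mechanism. Let $D_1,\dots,D_r$ be families of information sets of the opponents of $j$ such that no path meets two of the families. For each $l$, let $s_{-j}^l$ agree with $s_{-j}^0$ outside $D_l$, and let some type $\theta_j^l$ satisfy $\X(\theta_j^l,s_{-j}^l)\,P(\theta_j^l)\,\X(\theta_j^l,s_{-j}^0)$. Then $r\le w_j$.
\end{lemma}

\begin{proof}
Put $M=\{\X(\theta_j,s_{-j}^0):\theta_j\in\Theta_j\}$ and $x_l=\X(\theta_j^l,s_{-j}^l)$. Against $s_{-j}^0$, each type obtains one of her best elements of $M$. Hence $\theta_j^l\in W_j(x_l,M)$. For any $\theta_j\in W_j(x_l,M)$, incentive compatibility against $s_{-j}^l$ gives
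\[
\X(\theta_j,s_{-j}^l)\ R(\theta_j)\ x_l\ P(\theta_j)\ \X(\theta_j,s_{-j}^0).
\]
The two plays differ, so the play of $(\theta_j,s_{-j}^0)$ meets $D_l$. This can hold for at most one $l$. The sets $W_j(x_l,M)$ are therefore nonempty and pairwise disjoint.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
Take $r$ live information sets of $i$, none preceding another. The $l$-th contains a history $h^l$ consistent with $s_{-j}$, with types $\theta_j^l\in\Theta_j(h^l)$ and $g^l,b^l\in\Theta_i(h^l)$ such that
\[
\X(g^l,\theta_j^l,s_{-i,j})\ P(\theta_j^l)\ \X(b^l,\theta_j^l,s_{-i,j}).
\]
Let $D_l$ consist of that information set and its successors. No path meets two of these families. Let $s_i^0$ follow $b^l$ on each $D_l$ and $s_i$ elsewhere. Obtain $s_i^l$ from $s_i^0$ by following $g^l$ on $D_l$. Keep $s_{-i,j}$ fixed. By Lemma \ref{lem:span}(ii), these profiles satisfy the hypotheses of Lemma \ref{lem:regions}. Hence $r\le w_j$.

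For tightness, let $r=w_j$, and take $M$ and $x_1,\dots,x_r$ as in the definition of width. Write $W_l=W_j(x_l,M)$. Give the indifferent agent $i$ the types $0,1,\dots,r$. If $i$ has type $l\ge1$ and $\theta_j\in W_l$, the rule selects $x_l$. Otherwise it selects a best element of $M$ for $\theta_j$, with ties broken by a fixed order. In the mechanism, $j$ reports her preference relation. Then $i$ learns only which $W_l$, if any, contains the report, and announces her type.

A truthful $j$ does at least as well as any element of $M$. A lie yields an element of $M$, or some $x_l$ such that $i$ answers $W_l$ with $l$. If $\theta_j\in W_l$, the truth yields that $x_l$ too. If $\theta_j\notin W_l$, then $x_l$ is no better than her best element of $M$. So the mechanism is incentive compatible, and the rule is strategy-proof. The $r$ information sets that follow $W_1,\dots,W_r$ are live and pairwise siblings.
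\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rich}]
By Theorem \ref{thm:noise}, we may assume that $G$ is deterministic. Note that $G$ is one-sided exactly when no $s_{-j}$ makes two siblings live.

\textit{(a) implies (b).} This is Proposition \ref{prop:width} with $w_j\le1$.

\textit{(b) implies (c).} Fix $j$, $s_{-j}$ and $i\neq j$. Every predecessor of a live information set of $i$ is live, because spans can only grow as one moves back along a path. Suppose that two live sets were unordered. The chains leading to them would first differ at two live sets. These would be siblings, since the earlier actions on both chains are given by $s_i$. This contradicts (b), so the live sets form a chain.

Choose $\theta_i$ in the action that $s_i$ takes at the last live set, or arbitrarily if no set is live. Since actions are nested, the strategy $\theta_i$ agrees with $s_i$ at every live set. Fix any $\theta_j$. If the plays of $(s_i,\theta_j,s_{-i,j})$ and $(\theta_i,\theta_j,s_{-i,j})$ differ, they separate at a decision history $h$ of $i$ whose information set is not live. This history is consistent with $s_{-j}$, and $\theta_j\in\Theta_j(h)$. Both outcomes lie in $O(h,\theta_j,s_{-i,j})$, so $\theta_j$ is indifferent between them.

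Replacing $s_i$ by $\theta_i$ thus leaves every type of $j$ indifferent. Apply the same argument to the new profile and the next opponent, and continue. The result is the required $\theta_{-j}$.

\textit{(c) implies (a).} Let $\theta_{-j}$ replicate $s_{-j}$, and let $I$ be the common indifference relation of $j$. For all $\theta_j$ and $\theta_j'$,
\[
\X(\theta_j,s_{-j})\ I\ f(\theta_j,\theta_{-j})\ R(\theta_j)\ f(\theta_j',\theta_{-j})\ I\ \X(\theta_j',s_{-j}).
\]
Every deviation is reproduced by some $\theta_j'$, so $G$ is incentive compatible.

For the last statement, take the mechanism in the proof of Proposition \ref{prop:width}, now with $r\ge2$. It has two live siblings, so it is not one-sided. The strategy that answers each $W_l$ with $l$ gives every type in $W_1\cup W_2$ an outcome better than all of $M$. No fixed report of $i$ does so, and the mechanism is not replicable.
\end{proof}

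\begin{proof}[Proof of Theorem \ref{thm:hard}]
A violated inequality in Definition \ref{def:ic} can be verified in polynomial time, so the problem is in coNP.

For hardness we use the three-terminal cut problem with unit weights, which is NP-complete (Dahlhaus et al., 1994). An instance is a graph $(V,E)$, distinct terminals $v_1,v_2,v_3$, and an integer $K$ with $1\le K\le|E|+1$. For $g:V\to\{1,2,3\}$, let $c(g)$ count the edges whose ends have different labels. The question is whether some $g$ with $g(v_t)=t$ for all $t$ has $c(g)<K$.

\textit{The rule.} The outcomes are $x,y_0,y_1,y_2,y_3$, and each of the agents $i,j$ has types $0,1,2,3$. Agent $j$ has strict preferences. Her type 0 ranks $x$ first and $y_0$ second. Her type $t\ge1$ ranks $y_t$ first and $x$ second. Agent $i$ is indifferent among all outcomes. Her type 0 vetoes $x$, and her type $t\geq1$ vetoes $y_t$. The rule selects the favorite outcome of $j$ among those not vetoed. It is strategy-proof.

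\textit{The mechanism.} Add $K$ parallel edges between each pair of terminals. Let $E'$ be the new edge set and $c'$ its cut count. Put $L=2K$ and $Z=2|E'|+3L$. First $j$ reports $\{0\}$ or $\{1,2,3\}$.
\begin{itemize}
\item After $\{0\}$, the message is \emph{stop} with probability $2L/Z$. Otherwise it is \emph{go}, with the vertex $v_1$ attached.
\item After $\{1,2,3\}$, agent $j$ privately sees a card. It shows each edge of $E'$ with probability $2/Z$ and each terminal with probability $L/Z$. She then reports her type. If the card shows an edge, the message is \emph{go}, with a uniformly chosen end attached. If it shows $v_t$, the message is \emph{go} with $v_t$ attached when she reports $t$, and \emph{stop} otherwise.
\end{itemize}
Agent $i$ learns only the word \emph{go} or \emph{stop}, and reports $\{0\}$ or $\{1,2,3\}$. In the second case she then sees the attached vertex, if any, and reports her type. The tree has polynomial size.

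\textit{Incentives.} Agent $i$ has nothing to gain. A truthful type $t\ge1$ of $j$ always obtains one of her top two outcomes. She can obtain $y_t$ only by reporting $t$, which truth-telling does on every card. So she has no profitable deviation. A truthful type 0 also obtains one of her top two outcomes. The only remaining constraint concerns her probability of $x$ when she starts with $\{1,2,3\}$.

Split the gain in this probability according to the word sent to $i$. If $i$ reports $\{0\}$ after a word, that word contributes zero. Otherwise a truthful type 0 obtains $x$ whenever that word is sent.

Suppose that $i$ reports $t\geq1$ after \emph{stop}. A deviation yields \emph{stop} and $x$ only if the card shows one of the other two terminals. This has probability $2L/Z$, so the contribution is at most zero.

Suppose that $i$ reports $\{1,2,3\}$ after \emph{go}. Her final report is a labeling $g$ of $V$. Let $\kappa(g)$ be the number of $t$ with $g(v_t)=t$. On an edge card, $j$ can match the label with probability 1 if the edge is uncut, and $1/2$ if it is cut. On the card $v_t$, she can obtain \emph{go} and $x$ exactly when $g(v_t)=t$. The largest possible contribution is therefore
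\[
\frac{2|E'|-c'(g)+L\kappa(g)}{Z}-\frac{2|E'|+L}{Z}=\frac{2K(\kappa(g)-1)-c'(g)}{Z}.
\]
Since $i$ may report $\{0\}$ after \emph{stop}, incentive compatibility fails exactly when this is positive for some $g$. It is not positive if $\kappa(g)\le1$. If $\kappa(g)=2$, at least two pairs of terminals have different labels, so $c'(g)\ge2K$ and again it is not positive. If $\kappa(g)=3$, then $c'(g)=c(g)+3K$ and the expression equals $(K-c(g))/Z$. So the mechanism is incentive compatible exactly when the answer to the instance is no.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{prop:bulletin}]
The \emph{parent} of a box is the box of the previous date that contains it, with $\Theta$ as the box of date 0. An agent who is unsettled in a box is unsettled in its parent. So linked boxes have equal or linked parents. For a seed $\omega$ and a date-$t$ box $Q$, let $\rho^\omega(Q)$ be the record of length $t$ produced in $G^\omega$ when the reports lead to $Q$.

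\textit{Step 1: $\lambda$ agrees on all linked pairs if and only if every $\rho^\omega$ does.} Under a random seed, the signals in $\rho^\omega(Q)$ have distribution $\lambda(Q)$. This gives the ``if'' part. For the converse, use induction on the date. Let $Q,Q'$ be linked, with parents $Q_-,Q'_-$. The parents have the same record, with signals $\sigma$ say, and $\lambda(Q_-)(\sigma)=\lambda(Q'_-)(\sigma)>0$. The next laws are $\lambda(Q)(\sigma,\cdot)/\lambda(Q_-)(\sigma)$ and $\lambda(Q')(\sigma,\cdot)/\lambda(Q'_-)(\sigma)$. They are equal, so the seed selects the same signal.

\textit{Step 2: necessity.} Suppose that $Q^1,Q^2$ are linked through $j$ and $\rho^\omega(Q^1)\ne\rho^\omega(Q^2)$. Write $Q_{-j}$ for their common part. For $l=1,2$, choose $\theta_j^l\in Q_j^l$ and $g^l,b^l\in Q_{-j}$ with $f(\theta_j^l,g^l)\,P(\theta_j^l)\,f(\theta_j^l,b^l)$. In $G^\omega$, let $D_l$ consist of the opponents' information sets whose record begins with $\rho^\omega(Q^l)$. No path meets both families. Let $s_{-j}^0$ follow $b^l$ on each $D_l$ and a fixed profile in $Q_{-j}$ elsewhere. Obtain $s_{-j}^l$ by following $g^l$ on $D_l$. Type $\theta_j^l$ gets $f(\theta_j^l,b^l)$ against $s_{-j}^0$ and $f(\theta_j^l,g^l)$ against $s_{-j}^l$. Since $w_j\le1$, Lemma \ref{lem:regions} shows that $G^\omega$ is not incentive compatible. By Theorem \ref{thm:noise}, neither is the policy.

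\textit{Step 3: sufficiency.} Suppose that every $\rho^\omega$ agrees on linked pairs. In a draw, take the plays $z^1,z^2$ of $\theta_j^1,\theta_j^2$ against one $s_{-j}$, and extend each $\theta_j^l$ to a profile $\theta^l\in\Theta(z^l)$. Let $t$ be the first date after which the records differ, or $T$ if there is none. The opponents make the same reports on both plays through date $t$. So the date-$t$ boxes $Q^1,Q^2$ satisfy $Q^1_{-j}=Q^2_{-j}$.

Agent $j$ is not unsettled in both boxes. For $t=T$ this is automatic. For $t<T$ the boxes have different records, so they are distinct and not linked. If she is not unsettled in $Q^1$, then
\[
f(\theta^1)\ I\ f(\theta_j^1,\theta_{-j}^2)\ R(\theta_j^1)\ f(\theta^2).
\]
If she is not unsettled in $Q^2$, then
\[
f(\theta^1)\ R(\theta_j^1)\ f(\theta_j^2,\theta_{-j}^1)\ I\ f(\theta^2).
\]
So every draw is incentive compatible, and Theorem \ref{thm:noise} applies.

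Under the component policy, linked boxes produce the same sequence of signals, because their ancestors are equal or linked. That policy is therefore incentive compatible. Under any incentive compatible policy, $\lambda(Q)$ depends only on the component of $Q$, which gives the garbling.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:auction}]
\textit{Dominance.} Fix a bidder $j$ with value $v$ and pure strategies for all bidders. We make the strategy of $j$ truthful one price at a time, without lowering her expected payoff. First let her leave at all prices from $v$ on. On plays in which she reaches price $v$, this replaces a nonpositive payoff by zero.

Now let $p<v$, and suppose that she is truthful above $p$, so that staying at $p$ always pays at least zero. Condition on all actions and announcements before price $p$, with $k$ bidders left, including $j$. There are two cases.

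Suppose that every other remaining bidder's strategy leaves at $p$ on hearing silence. Then $j$ hears silence, and leaving pays $(v-p)/k$. If she stays, the auctioneer remains silent with probability $1/k$, in which case all others leave and she obtains $v-p$. So staying pays at least $(v-p)/k$.

Suppose instead that some other remaining bidder would stay on hearing silence. If $j$ leaves, someone else stays, since otherwise all would have heard silence. So leaving pays zero.

In both cases we may let her stay at $p$. Descending to $p=1$ gives the truthful strategy.

\textit{Informativeness.} Fix a policy under which truthful bidding is dominant, and a decision of bidder $i$ at price $p$. For a preceding action history $a$, let $\mu(\cdot\mid a)$ be the distribution of her message sequence when the bidders take the actions in $a$. Fix the actions at earlier prices, leaving $k$ bidders. Let $a_0$ be the history in which all remaining bidders before $i$ leave at $p$. For each remaining $j<i$, let $a_j$ be the one in which only $j$ stays. We claim that
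\begin{equation}\label{eq:ratio}
\mu(y\mid a_j)\ \ge\ \frac1k\,\mu(y\mid a_0)\qquad\text{for every message sequence }y.
\end{equation}

Give $j$ the value $p+1$. Let her opponents take the fixed actions at earlier prices regardless of their messages. At $p$, let $i$ leave exactly when her messages are $y$, and let the other opponents leave. If $j$ is truthful, she obtains 1 when $i$ leaves and 0 otherwise, for an expected payoff of $\mu(y\mid a_j)$. If she leaves at $p$, her expected payoff is $\mu(y\mid a_0)/k$. This proves \eqref{eq:ratio}.

In the veiled auction, $i$ knows the actions at earlier prices. She hears silence with probability 1 at $a_0$ and with probability $1/k$ at each $a_j$. In all other cases she learns the history. Garble her information as follows. After silence, draw from $\mu(\cdot\mid a_0)$. After learning $a_j$, draw from
\[
\frac{\mu(\cdot\mid a_j)-\mu(\cdot\mid a_0)/k}{1-1/k},
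\]
which is a probability distribution by \eqref{eq:ratio}. After learning any other $a$, draw from $\mu(\cdot\mid a)$. The result has distribution $\mu(\cdot\mid a)$ at every history $a$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Ashlagi, I. and Y. A. Gonczarowski (2018). Stable matching mechanisms are not obviously strategy-proof. \emph{Journal of Economic Theory} 177, 405--425.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

Dahlhaus, E., D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis (1994). The complexity of multiterminal cuts. \emph{SIAM Journal on Computing} 23, 864--894.

Dobzinski, S., S. Ron and J. Vondr\'ak (2022). On the hardness of dominant strategy mechanism design. \emph{Proceedings of STOC 2022}. arXiv:2206.00334.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45, 665--681.

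Li, S. (2017). Obviously strategy-proof mechanisms. \emph{American Economic Review} 107, 3257--3287.

Mackenzie, A. (2020). A revelation principle for obviously strategy-proof implementation. \emph{Games and Economic Behavior} 124, 512--533.

Mackenzie, A. and Y. Zhou (2022). Menu mechanisms. \emph{Journal of Economic Theory} 204, 105511.

Mailath, G. J., L. Samuelson and J. M. Swinkels (1993). Extensive form reasoning in normal form games. \emph{Econometrica} 61, 273--302.

Miyashita, M., Y. Nakamura and N. Okamoto (2026). Contingent reasoning and the design of simple auctions. arXiv:2612.30863.

Nagel, L. and R. Saitto (2025). As-if dominant strategy mechanisms. Working paper, December 2025.

Pycia, M. and P. Troyan (2023). A theory of simplicity in games and mechanism design. \emph{Econometrica} 91, 1495--1526.

Tsitsiklis, J. N. and M. Athans (1985). On the complexity of decentralized decision making and detection problems. \emph{IEEE Transactions on Automatic Control} 30, 440--446.

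Wang, W. and Z. Zheng (2025). On the dominance of truth-telling in gradual mechanisms. arXiv:2501.08802. Numbering follows the version of May 2026.

\endgroup
\end{document}
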